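# TWO VIEWS SUFFICE ON EVERY GRAPH: THE LOW-DEGREE THRESHOLD FOR LEARNING FEATURES SHARED ALONG INDEPENDENT EDGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph contrastive learning (GCL) favors features that neighboring nodes share. We ask which features can be learned efficiently from a graph at all, and whether contrasting two views is enough to learn them. In our model the graph is arbitrary, node features in $\mathbb R^d$ hide orthonormal directions in Gaussian noise, and every edge transmits each latent feature independently. The codes are sub-Gaussian, and the shared information first appears in moment $k\ge2$, with strength $\sigma$. Sparse codes of fixed density with shared supports have $k=2$.

Let $\Gamma$ be the sum, over node pairs, of the squared probability that transmitting edges connect the pair. Up to logarithmic factors, the threshold is $\sigma^4\Gamma=d^k$.

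- Above it, gradient flow on a linear contrastive loss, with a Hermite encoder and edge dropping at the true edge probabilities, recovers each of the most correlated features. The success probability is bounded below on every graph, and is close to one when no eigenvalue of the connection matrix dominates.
- Below it, provided the nodes are too few to reveal the feature through their marginal distribution, no polynomial of polylogarithmic degree distinguishes the feature from noise, however it uses the graph.

The lower bound rests on a new inequality for percolation on arbitrary graphs, which bounds many-point connection probabilities by a permanent of two-point probabilities.

## 1 INTRODUCTION

Graph contrastive learning trains an encoder without labels by making two views of each node agree. The views aggregate neighbors, so training should reinforce the features that neighbors share.

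Wen & Li (2021) analyzed contrastive feature learning under sparse coding, without a graph. Anonymous (2026), the starting point of this work, adds neighborhoods of size $K$ in which a fraction $\rho$ of the neighbors share a fraction $\alpha$ of the active features. That paper argues that a one-layer network prefers features with a large score $\alpha\rho^2(K+1)$, and it selects views by this score.

An analysis of one network cannot say whether a suppressed feature was within reach of a better method. One could aggregate over many hops, compare many views at once, or reweight edges using the data. These methods use correlations among three or more nodes, which on a general graph have no closed form. We therefore ask:

*On an arbitrary graph, which features can be learned efficiently, and does contrasting two views find them?*

### 1.1 Major Contributions

We study sub-Gaussian latent features that spread along independent random edges of a fixed graph (Section 3.2).

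**Selective feature learning on every graph.** We identify the relevant measure of neighborhood correlation, $\Gamma=\sum_{u\ne v}\tau_{uv}^2$, where $\tau_{uv}$ is a connection probability. Suppose $k\ge2$ and $\sigma^4\Gamma$ exceeds $d^k$ by logarithmic factors. Then a two-view method with known edge probabilities learns each of the most correlated features with at least constant probability, and suppresses much weaker ones (Theorem 3.1).

**A matching low-degree lower bound.** Suppose $\sigma^4\Gamma$ is below $d^k$ by logarithmic factors, and the nodes are too few for their marginal distribution to help. Then no polynomial of polylogarithmic degree learns the feature (Theorem 3.2). Neither theorem assumes regularity, expansion, tree-likeness or decay of correlations.

**A permanent inequality for percolation.** Consider the probability that each node of a set $S$ is connected to another node of $S$. On any graph, it is at most $9^{|S|}$ times the square root of the permanent of the two-point probabilities (Theorem 3.3). This is why pairs of nodes suffice.

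### 1.2 Other related work

**Hidden directions in high dimension.** For independent samples, computational limits of non-Gaussian and independent component analysis are studied by Diakonikolas et al. (2017), Dudeja & Hsu (2022) and Auddy & Yuan (2025). Our Hermite expansion follows Mao & Wein (2025). Our alignment matrix is the Hermite U-statistic of Damian et al. (2025), with their kernel on observed labels replaced by connection probabilities. Hyvärinen & Morioka (2017) use temporal dependence to identify features contrastively. Sharp thresholds that combine a graph with node features are known for contextual block models (Deshpande et al., 2018; Gong et al., 2026). Those results concern particular random graphs, whereas ours holds for each fixed graph.

**Correlation inequalities.** Our latent labels follow the divide-and-color model of Häggström (2001). Newman (1975) bounded the correlations of zero-field Ising ferromagnets by sums over pairings. Gladkov (2024) bounded the three-point function of percolation by two-point functions, and Hutchcroft (2025) extended this to any fixed number of points. We use Gladkov's method of depth-first search and resampling. Theorem 3.3 applies it in many clusters at once and obtains a constant that is only exponential in the number of points.

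## 2 PROBLEM FORMULATION: GRAPH CONTRASTIVE LEARNING

**Graph.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be any graph with $n\ge2$ nodes and node features $x_v\in\mathbb R^d$. Given $\rho:\mathcal E\to[0,1]$, *percolation* opens each edge $e$ independently with probability $\rho(e)$. The components of the open subgraph are *clusters*. For $u\neq v$, let $\tau_{uv}$ be the probability that $u$ and $v$ lie in one cluster, and put $\tau_{vv}=0$. Define

$$\Gamma=\sum_{u,v}\tau_{uv}^2,\qquad \kappa=\|I+\tau\|,$$

where $\|\cdot\|$ is the operator norm.

**Encoder.** Let $h_i$ be the orthonormal Hermite polynomials. Let $H(x)$ be the symmetric $k$-tensor with $\langle H(x),w^{\otimes k}\rangle=h_k(\langle w,x\rangle)$ for unit $w$, and let $\Phi(x)$ be its $d\times d^{k-1}$ flattening. The encoder with neurons $W=[w_1,\dots,w_m]\in\mathbb R^{d\times m}$ is $f_W(x)=\Phi(x)^\top W$. For $k=2$, neuron $i$ is the gated linear unit $(x\langle x,w_i\rangle-w_i)/\sqrt2$.

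**Graph contrastive learning.** Generate $J$ augmented graphs by independent edge dropping, and let $C^a(v)$ be the component of $v$ in the $a$-th one. One view of $v$ is the node itself. The other aggregates the rest of its component, so the views are disjoint. The objective is

$$\mathrm{Obj}(W)=-\frac1J\sum_{a=1}^J\sum_{v}\Big\langle f_W(x_v),\sum_{u\in C^a(v)\setminus\{v\}}f_W(x_u)\Big\rangle+\lambda\|W\|_F^2+\frac12\|W^\top W\|_F^2. \tag{1}$$

This is a linear contrastive loss with a quartic penalty, as in Ji et al. (2023), plus weight decay. In our model $f_W(x_v)$ has mean zero. Negatives from an independent data set therefore contribute zero in expectation, and we omit them. We train by gradient flow from independent Gaussian weights.

## 3 THEORETICAL TRAINING DYNAMICS AND LEARNABILITY ANALYSIS

### 3.1 Main Theoretical Insights

**(I1) Feature learning.** Alignment gives a most correlated feature a signal of order $\sigma^2\Gamma$. Near the threshold the noise is about $\sqrt{d^k\Gamma}$. The two balance at $\sigma^4\Gamma=d^k$ (Theorem 3.1).

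**(I2) Optimality of two views.** Correlations among $q$ nodes have total squared size at most $(C\Gamma)^{q/2}$. When pairs are too weak, larger groups are too weak as well (Theorems 3.2 and 3.3).

**(I3) Advantage over learning without the graph.** Features with almost equal one-hop scores can require polynomially different numbers of nodes. In the same example, the graph saves a polynomial factor over low-degree methods that ignore it (Corollary 4.2).

### 3.2 Data Model

**Latent features.** Let $M=[M_1,\dots,M_r]$ be a uniformly random $d\times r$ matrix with orthonormal columns, where $1\le r\le d/2$. Put $P_\perp=I-MM^\top$ and

$$x_v=Mz_v+P_\perp g_v,\qquad g_v\sim\mathcal N(0,I_d).$$

The dictionary, the array of codes $z$, and the noise vectors are independent.

**Neighborhood correlation.** Feature $j$ has its own edge probabilities $\rho_j$, which define $\tau_j,\Gamma_j,\kappa_j$. Independently for each $j$:

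1. Run percolation with $\rho_j$.
2. Give each cluster an independent copy of a label $y$. Node $v$ inherits the label $y_{v,j}$ of its cluster.
3. Given the labels, draw the codes $z_{v,j}$ independently from a conditional law of $z$ given $y=y_{v,j}$.

The learner sees only $\mathcal G$ and the vectors $x_v$. Write $a_i(y)=\mathbb E[h_i(z)\mid y]$ and $\bar a_i=\mathbb Ea_i(y)$.

**Assumption 3.1.** *There are integers $1\le k<k_0\le\infty$, a constant $B\ge1$ and a strength $\sigma\in(0,B]$ such that:*

1. *$a_i\equiv0$ for $1\le i<k$, $\ \bar a_i=0$ for $1\le i<k_0$, and $\mathbb Ea_k(y)^2=\sigma^2$.*
2. *$\mathbb E[e^{z^2/B^2}\mid y]\le2$, and for all $i\geq1$, $|\bar a_i|\le B^i$ and $|a_i(y)-\bar a_i|\le\sigma B^i$.*

Thus labels first affect moment $k$, and a single node matches a Gaussian in all moments below $k_0$. The positive constants $c,C$ below depend only on $k$ and $B$.

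**Sparse coding.** Fix $\pi\in(0,1)$ and $\beta\in(0,1]$, and let $y\sim\mathrm{Bernoulli}(\pi)$. A node's activity $s$ equals $y$ with probability $\sqrt\alpha>0$ and is otherwise a fresh $\mathrm{Bernoulli}(\pi)$. Activities within a cluster then have correlation $\alpha$. Set

$$z=\sqrt{\beta/\pi}\;s\,\epsilon+\sqrt{1-\beta}\;g,$$

with an independent random sign $\epsilon$ and standard Gaussian $g$. Neighbors share supports, as in Assumption 3.1 of Anonymous (2026), while their signs are independent. Our assumption holds with $k=2$, $k_0=4$, $\sigma^2=\alpha\beta^2(1-\pi)/(2\pi)$, and $B$ depending only on $\pi$ and $\beta$.

### 3.3 Formal Theoretical Results

A learned similarity is a $d\times d$ matrix $\hat P$ computed from the data. Its *selectivity* for feature $j$ is

$$\mathrm{Sel}_j(\hat P)=\frac{\big|\mathbb E\langle\hat P,\;M_jM_j^\top-P_\perp/(d-r)\rangle\big|}{(\mathbb E\|\hat P\|_F^2/d)^{1/2}}.$$

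If $\|\hat P\|\le1$ and the selectivity vanishes, then on average $\hat P$ gives $M_j$ the same weight as a direction of pure noise. We say $\hat P$ has *degree $D$* if its entries are polynomials of degree at most $D$ in the node features. Their coefficients may depend arbitrarily on the graph, the edge probabilities and the law of $(y,z)$.

**Theorem 3.1 (Selective feature learning on every graph).** *Let Assumption 3.1 hold with $k\ge2$, and let $\rho_j\le\rho_1$ on every edge for all $j$. Let $\delta\in(0,1)$ and suppose*

$$\sigma^4\Gamma_1\ \ge\ C\delta^{-8}\,d^k\log^{4k+8}(nd). \tag{2}$$

*Keep edge $e$ with probability $\rho_1(e)$, and take $J=n^4d^k$, $\lambda=\sigma^2\Gamma_1/4$ and $m\ge r$. Then gradient flow on (1) converges. The projection $\Pi$ onto the span of the limiting neurons satisfies:*

*(a) If $\rho_j=\rho_1$, then $\|\Pi M_j-M_j\|\le\delta$ with probability at least $(1+C\kappa_1/\sqrt{\Gamma_1})^{-1}-\delta$.*

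*(b) For each $j$, $\|\Pi M_j\|\le\delta$ with probability at least $1-\delta-C(1+\Gamma_j)/\Gamma_1$.*

*(c) With probability at least $1-\delta$, we have $\|\Pi P_\perp\|\le\delta$, and $\Pi$ is a spectral projection of a matrix computable in time $(nd)^{O(k)}$.*

*Moreover, some $\hat P$ of degree $2k$ has $\mathrm{Sel}_1(\hat P)\ge c$.*

Under (2) we have $\kappa_1\le2\sqrt{\Gamma_1}$. For small $\delta$, the probability in (a) is therefore bounded below on every graph. It is close to one when $\kappa_1\ll\sqrt{\Gamma_1}$.

**Theorem 3.2 (Low-degree lower bound on every graph).** *Let Assumption 3.1 hold, with any $k\geq 1$ and any edge probabilities. Fix $j$ and $D\ge1$, and put*

$$\Lambda=\max\big\{1,\ (\sigma^4\Gamma_j)^{1/k},\ n^{2/k_0}\big\},\qquad \varepsilon=\sqrt{D^3\Lambda/d}.$$

*If $\varepsilon\le c$, then every $\hat P$ of degree $D$ has $\mathrm{Sel}_j(\hat P)\le C\varepsilon$.*

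*Suppose also that $r=1$ and that every component of $\mathcal G$ has at most $b$ nodes. For $\hat P$ invariant under permutations of the nodes, the same statement holds with $b^2$ in place of $\Gamma_1$.*

The term $n^{2/k_0}$ accounts for learning from the marginal law of a node. When it is below $d$ by logarithmic factors and $k\ge2$, the two theorems place the threshold for the most correlated features at $\sigma^4\Gamma_1=d^k$, up to logarithmic factors and for polylogarithmic degree. For sparse coding with $n\le d^2/\mathrm{polylog}(d)$, this reads $\alpha^2\Gamma_1\approx d^2$.

For $S\subseteq\mathcal V$, let $p(S)$ be the probability that no cluster contains exactly one node of $S$.

**Theorem 3.3 (Permanent inequality).** *For percolation with any edge probabilities on any finite graph, and every $S\subseteq\mathcal V$,*

$$p(S)^2\le81^{|S|}\operatorname{per}\big((\tau_{uv})_{u,v\in S}\big). \tag{3}$$

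*Consequently, if $s\ge0$ and $81s\sqrt\Gamma\le1/2$, then*

$$\sum_{S\subseteq\mathcal V}s^{|S|}p(S)^2\le\exp(81^2s^2\Gamma). \tag{4}$$

**Remark 1 (Scope).** Anonymous (2026) considers ReLU neurons, the InfoNCE loss and vanishing density. We use a different encoder and loss, keep the density fixed, and recover the span of the features, so our theorems do not contain theirs. Codes that also share signs have $k=1$. For these we prove Theorem 3.1 only for $r=1$, with an extra factor $\kappa_1^2$ on the right of (2). Low-degree polynomials are a standard proxy for efficient estimation (Schramm & Wein, 2022), but they do not capture every algorithm (Jia & Vijayaraghavan, 2026).

**Remark 2 (The role of independent edges).** Consider sparse coding on about $\sqrt d\log d$ disjoint cliques of size $d\log^9d$. Let each clique be entirely open with probability $d^{-1/2}$, and entirely closed otherwise. Then $n$ and $\Gamma$ are both $d^{3/2+o(1)}$, far below $d^2$. Yet some clique is open with high probability, and Theorem 3.1 applies inside it. Training on each clique gives a short list that contains the feature with constant probability. So for dependent edges, two-point probabilities do not determine what can be learned.

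## 4 CONSEQUENCES FOR NEIGHBORHOOD AUGMENTATION

The factor $\rho^2K$ in the score of Anonymous (2026) is the one-hop term of $\Gamma/n$.

**Proposition 4.1.** *On a $K$-regular graph with constant edge probability $\rho$, we have $\Gamma\ge nK\rho^2$. If $\rho K<1$, then also $\Gamma\le nK\rho^2/(1-\rho K)^2$.*

*Proof.* Let $A$ be the adjacency matrix. A union bound over paths gives $\rho A\le\tau\le\sum_{i\ge1}(\rho A)^i$ entrywise. Also $\|A^i\|_F\le K^{i-1}\sqrt{nK}$. ∎

Once $\rho K>1$, the one-hop term can be misleading.

**Corollary 4.2.** *Consider sparse coding with fixed $\alpha,\beta,\pi$. Fix $\gamma,\eta\in(0,1)$ and $a\in(2-\gamma,2)$. Let $\mathcal G$ be a disjoint union of cliques of degree $K=\lfloor d^\gamma\rfloor$, with $n=d^{a+o(1)}$. Take $r=2$, $\rho_1=(1+\eta)/K$ and $\rho_2=(1-\eta)/K$. As $d\to\infty$:*

1. *GCL as in Theorem 3.1 gives $\|\Pi M_1-M_1\|+\|\Pi M_2\|\to0$ in probability.*
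2. *Every $\hat P$ of degree $d^{o(1)}$ has $\mathrm{Sel}_2(\hat P)\to0$.*
3. *If only the first feature is present, every permutation-invariant $\hat P$ of degree $d^{o(1)}$ has $\mathrm{Sel}_1(\hat P)\to0$.*

*Proof.* Under $\rho_1$, a given clique has a cluster of size $\Omega(K)$ with probability tending to one (Erdős & Rényi, 1960). By symmetry $\Gamma_1=\Theta(nK)$, while $\kappa_1\le K+1=o(\sqrt{\Gamma_1})$. Proposition 4.1 gives $\Gamma_2=O(n/K)$. Apply Theorem 3.1 with $\delta=1/\log d$. Both parts of Theorem 3.2 then apply with $\Lambda=O(K+\sqrt n)\le d^{1-\Omega(1)}$. ∎

For small $\eta$ the two one-hop scores are nearly equal. Even so, GCL learns the first feature, and no low-degree method learns the second.

## 5 CONCLUSION

For features of order $k\ge2$ shared along independent edges, and too few nodes for marginal methods, a sum over node pairs determines the low-degree threshold for the most correlated features on every graph. Two views obtained by edge dropping attain it up to logarithmic factors. Vanishing density, and the case $k=1$ with long-range correlation, remain open.

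## OVERVIEW OF THE APPENDIX

Section A states the tools we cite. Section B proves the percolation inequalities. Section C analyzes training, and Section D proves the lower bound.

## A PRELIMINARIES AND NOTATIONS

Write $\ell=\log(nd)$. For a random vector or matrix, $\|\cdot\|_{L^q}$ is the $L^q$ norm of its Euclidean or operator norm. For node sets of equal size, $\operatorname{per}(U,U')$ is the permanent of the corresponding submatrix of $\tau$. We write $\operatorname{per}(U)=\operatorname{per}(U,U)$, and the empty permanent is $1$.

The matrix $I+\tau$ is an average of block-diagonal matrices with all-ones blocks, so it is positive semidefinite. Hence $(I+\tau)^2\preceq\kappa(I+\tau)$, and

$$\sum_v\tau_{uv}^2\le\kappa,\qquad\|\tau\|\le\kappa\le1+\sqrt\Gamma. \tag{5}$$

An even number of nodes in a connected graph, repetitions allowed, can be paired by edge-disjoint paths. Indeed, take a pairing of least total length. If two of its paths shared an edge, exchanging partners would shorten it.

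**(F1) Disjoint occurrence** (van den Berg & Kesten, 1985; Reimer, 2000). The probability that two events are certified by the states of disjoint edge sets is at most the product of their probabilities. By induction, the probability that given pairs are joined by edge-disjoint open paths is at most the product of their connection probabilities.

**(F2) Resampling** (Gladkov, 2024, Theorem 4.3). Let an algorithm adaptively reveal some edges of a configuration $\omega$. Let $\omega'$ agree with $\omega$ on these edges and be resampled independently elsewhere. Take two increasing events. The probability that the first is certified in $\omega$ and the second in $\omega'$, by open edge sets sharing no revealed edge, is at most the product of their probabilities.

In this setting, suppose the revealed edges decide an event $\mathcal A$, and $\mathcal F\subseteq\mathcal A$. Cauchy–Schwarz, applied to the conditional probability of $\mathcal F$, gives

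$$\mathbb P(\mathcal F)^2\le\mathbb P(\mathcal A)\,\mathbb P(\omega\in\mathcal F,\ \omega'\in\mathcal F). \tag{6}$$

**(F3) Polynomial moments** (Adamczak & Wolff, 2015, Theorem 1.4). Let $f$ be a polynomial of degree $k$ in independent variables of sub-Gaussian norm at most $2B$. For $q\ge2$,

$$\|f-\mathbb Ef\|_{L^q}\le Cq^{k/2}\sum_{i=1}^k\|\mathbb E\nabla^if\|_F.$$

**(F4) Matrix sums** (Tropp, 2016, Theorem I). For independent centered $d_1\times d_2$ matrices $X_i$, with $L=\log(d_1+d_2)$,

$$\Big\|\sum X_i\Big\|_{L^2}\le C\sqrt L\,\max\Big\{\Big\|\sum\mathbb EX_iX_i^\top\Big\|,\Big\|\sum\mathbb EX_i^\top X_i\Big\|\Big\}^{1/2}+CL\,\big\|\max_i\|X_i\|\big\|_{L^2}.$$

We bound a maximum of at most $nd$ variables in $L^2$ by $e$ times their largest $L^q$ norm, with $q=2\lceil\ell\rceil$.

**(F5) Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $f$ of degree at most $D$ in standard Gaussians satisfies $\|f\|_{L^q}\le(q-1)^{D/2}\|f\|_{L^2}$ for $q\ge2$.

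## B PERCOLATION INEQUALITIES

**Depth-first search.** The search keeps a *stack*, which is an open path from its starting node. At the top node it reveals an unrevealed edge leading to an unvisited node. If the edge is open, it visits that node and pushes it on the stack. If no such edge remains, it pops the top node.

Suppose the search is stopped while a node $w$ of its cluster is unvisited. Follow an open path from $w$ until it first meets a visited node. We call this path a *leg* and its last node the *foot*. A revealed open edge has both ends visited, so the leg has no revealed edge. A popped node has no open edge to an unvisited node, so the foot lies on the stack.

### B.1 Proof of Theorem 3.3

**Step 1: counting matchings.** Consider $h$-tuples of matchings on a node set $R$ that together cover each node exactly twice. Weight each tuple by the product of $\tau$ over its edges. Its union is a disjoint collection of cycles, possibly of length two.

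Orienting the cycles by a fixed rule gives a permutation of $R$ with the same weight. This permutation, together with an $h$-coloring of its $|R|$ arcs, determines the tuple. The total weight of all such tuples is therefore at most

$$h^{|R|}\operatorname{per}(R). \tag{7}$$

Let $\mathcal P(R)$ be the event that $R$ can be paired by edge-disjoint open paths. By (F1), a union bound over pairings, and (7) with $h=2$,

$$\mathbb P(\mathcal P(R))^2\le2^{|R|}\operatorname{per}(R). \tag{8}$$

**Step 2: triples in distinct clusters.** Let $\mathcal T(R)$ be the event that each cluster contains zero or three nodes of $R$. We claim

$$\mathbb P(\mathcal T(R))^2\le54^{|R|}\operatorname{per}(R). \tag{9}$$

Fix a partition of $R$ into sets $R_1,R_2,R_3$ of equal size. From each node of $R_1$ in turn, run a depth-first search through nodes not yet visited by any search. Stop that search when it first visits another node of $R$. Abort if there is no such node, or if that node is not in $R_2$.

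Let $\mathcal A$ be the event that we never abort. On $\mathcal A$, the final stacks are disjoint open paths matching $R_1$ to $R_2$, and $R_3$ is unvisited. By (F1), $\mathbb P(\mathcal A)\le\operatorname{per}(R_1,R_2)$.

Let $\mathcal F$ be the event that $\mathcal A$ holds and each cluster meeting $R$ contains exactly one node of each $R_i$. As the partition varies, these events cover $\mathcal T(R)$. To see this, choose one node of each triple for $R_1$, and let $R_2$ consist of the nodes the searches find.

Suppose $\omega,\omega'\in\mathcal F$. The searches run identically in both configurations. Each stack receives one leg from $R_3$ in $\omega$ and one in $\omega'$. For each stack, choose an endpoint from which the foot in $\omega$ is reached no later than the foot in $\omega'$. Let $U$ be the set of chosen endpoints, and put $U'=(R_1\cup R_2)\setminus U$.

Walking along the stacks and then along the legs gives disjoint open paths matching $U$ to $R_3$ in $\omega$. Likewise it gives disjoint open paths matching $U'$ to $R_3$ in $\omega'$. The two systems share no stack edge, and the legs are unrevealed. By (6), (F2) and (F1),

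$$\mathbb P(\mathcal F)^2\le\sum_U\operatorname{per}(R_1,R_2)\operatorname{per}(U,R_3)\operatorname{per}(U',R_3).$$

There are at most $2^{|R|}$ choices of $U$, and each term is at most $3^{|R|}\operatorname{per}(R)$ by (7). Summing $\mathbb P(\mathcal F)$ over at most $3^{|R|}$ partitions proves (9).

**Step 3: separating pairs from triples.** Suppose no cluster contains exactly one node of $S$. In each cluster containing an odd number of nodes of $S$, set one aside. In every cluster, pair the remaining nodes of $S$ by edge-disjoint open paths.

From each node set aside, follow an open path until it first meets a pairing path. That node and the two ends of the pairing path form a triple. Let $R$ be the union of the triples, which lie in distinct clusters.

The open paths just used to connect the triples, together with all closed edges, certify $\mathcal T(R)$. The other pairing paths certify $\mathcal P(S\setminus R)$. The two certificates are disjoint. Also $\operatorname{per}(R)\operatorname{per}(S\setminus R)\le\operatorname{per}(S)$. So (F1), (8) and (9) give

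$$p(S)\le\sum_{R\subseteq S}\mathbb P(\mathcal T(R))\,\mathbb P(\mathcal P(S\setminus R))\le(\sqrt{54}+\sqrt2)^{|S|}\sqrt{\operatorname{per}(S)}.$$

Since $\sqrt{54}+\sqrt2<9$, this proves (3).

**Step 4: summation.** A permutation of nonzero weight is a set of disjoint directed cycles of length at least two. The directed cycles of length $i$ have total weight at most $\operatorname{tr}(\tau^i)/i\le\Gamma^{i/2}/i$. Dropping disjointness gives, for $0\le t\sqrt\Gamma\le1/2$,

$$\sum_St^{|S|}\operatorname{per}(S)\le\exp\Big(\sum_{i\ge2}(t\sqrt\Gamma)^i/i\Big)\le e^{t^2\Gamma}.$$

Taking $t=81s$ proves (4). ∎

### B.2 Four points

The next bound is a form of the four-point case of Hutchcroft (2025). We include a proof.

**Lemma B.1.** *Given four nodes, let $t_1,t_2,t_3$ be the products of entries of $I+\tau$ over their three pairings. The probability that all four lie in one cluster is at most $C\sqrt{t_1t_2+t_1t_3+t_2t_3}$.*

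*Proof.* By attaching pendant nodes through edges that are always open, we may assume the four nodes are distinct. Call their set $S$, and write $\tau(T)$ for the probability that a set $T$ lies in one cluster.

Search from a fixed node of $S$ until three nodes of $S$ have been visited. Let $\mathcal F_x$ be the event that $S$ lies in one cluster and $x$ is its unvisited node.

If $\omega,\omega'\in\mathcal F_x$, two legs from $x$ meet the stack. Split the search tree at the foot farther from the root, into the subtree below that foot and the rest. These are edge-disjoint trees. One contains the root and the nearer foot. The other contains the last visited node and the farther foot. By (6) and (F2),

$$\mathbb P(\mathcal F_x)^2\le\tau(S\setminus x)\sum\tau(S_1\cup x)\,\tau(S_2\cup x),$$

where the sum is over ordered partitions of $S\setminus x$ into two nonempty sets.

Each term has the form $\tau(uvw)\tau(uvx)\tau_{wx}$. By (3) for triples, it is at most

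$$C\tau_{uv}\tau_{wx}\sqrt{\tau_{uw}\tau_{vx}\cdot\tau_{ux}\tau_{vw}}\le C(t_1t_2+t_1t_3+t_2t_3).$$

Summing $\mathbb P(\mathcal F_x)$ over $x$ finishes the proof. ∎

## C TRAINING DYNAMICS

Work under the hypotheses of Theorem 3.1, and write $\tau,\Gamma,\kappa$ for $\tau_1,\Gamma_1,\kappa_1$. Monotonicity of percolation gives $\tau_j\le\tau$ entrywise. Since $\sigma\le B$, condition (2) gives $\Gamma\ge d^k$, and so $\kappa\le2\sqrt\Gamma$. By rotation equivariance we may take $M_j=e_j$.

Let $\hat\tau_{uv}$ be the fraction of augmented graphs that connect $u\ne v$, with $\hat\tau_{vv}=0$. The first term of (1) is $-\operatorname{tr}(W^\top\hat\Sigma W)$, where

$$\hat\Sigma=\sum_{u,v}\hat\tau_{uv}\Phi(x_u)\Phi(x_v)^\top.$$

Define $\Sigma$ in the same way with $\tau$ in place of $\hat\tau$. Put

$$\xi_j=(a_k(y_{v,j}))_{v\in\mathcal V},\qquad\theta_j=\xi_j^\top\tau\xi_j,\qquad\Theta=\sum_j\theta_je_je_j^\top.$$

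### C.1 The signal

**Lemma C.1.** *If $\rho_j=\rho_1$, then $\mathbb E\theta_j=\sigma^2\Gamma$ and $\operatorname{Var}\theta_j\le C\sigma^4\Gamma^{3/2}\kappa$. For every $j$, $\mathbb E\theta_j^2\le C\sigma^4\Gamma(1+\Gamma_j)$.*

*Proof.* The values of $\xi_j$ on different clusters are independent and centered. Hence $\mathbb E\theta_j=\sigma^2\mu_j$, where $\mu_j=\langle\tau,\tau_j\rangle\le\sqrt{\Gamma\Gamma_j}$.

Given the clusters, a product $\xi_{u,j}\xi_{v,j}\xi_{w,j}\xi_{x,j}$ has nonzero mean only if the four nodes form two pairs in different clusters or all lie in one cluster. Define $t_1,t_2,t_3$ from $I+\tau_j$, with $t_1$ corresponding to the pairing $uv,wx$. By (F1) and Lemma B.1, the mean of the product is at most

$$\sigma^4(t_1+t_2+t_3)+C\sigma^4\big(\sqrt{t_1t_2}+\sqrt{t_1t_3}+\sqrt{t_2t_3}\big).$$

Sum with weights $\tau_{uv}\tau_{wx}$. The weighted sum of $t_1$ is $\mu_j^2$. Those of $t_2$ and $t_3$ equal $\operatorname{tr}[(\tau(I+\tau_j))^2]\le\Gamma\kappa_j^2$. By Cauchy–Schwarz,

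$$\operatorname{Var}\theta_j\le C\sigma^4\big(\Gamma\kappa_j^2+\mu_j\kappa_j\sqrt\Gamma\big).$$

Both claims now follow from (5). ∎

**Lemma C.2.** *For a matrix $T$ with nonnegative entries and an even integer $q\geq2$, we have $\|T\xi_j\|_{L^q}\le C\sigma\sqrt{q\kappa}\,\|T\|_F$.*

*Proof.* Condition on the clusters. The function $\|T\xi_j\|^q$ is convex in each cluster's value, which is centered and bounded by $\sigma B^k$. Replacing these values by independent random signs times $\sigma B^k$ can only increase its mean.

Expand the resulting power, whose coefficients are nonnegative. The mean of a product of signs is the probability that every cluster contains an even number of its indices. On that event the indices can be paired by edge-disjoint open paths. By (F1) and Wick's formula, the probability is at most the corresponding moment of $g\sim\mathcal N(0,I+\tau)$. Finally, $\|Tg\|_{L^q}^2\le q\,\mathbb E\|Tg\|^2\le q\kappa\|T\|_F^2$. ∎

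### C.2 The noise

**Lemma C.3.** *Both $\|\Sigma-\Theta\|_{L^2}$ and $\|\hat\Sigma-\Theta\|_{L^2}$ are at most*

$$C\ell^{k+2}\Big(\sqrt{d^k\Gamma}+d\kappa+\sqrt{d^{k+1}\kappa}+\sigma\sqrt{d\Gamma\kappa}\Big). \tag{10}$$

*Proof.* Given the labels, all $nd$ coordinates are independent and sub-Gaussian. Every product of Hermite polynomials of total degree between $1$ and $k-1$ has conditional mean zero. In degree $k$, only $h_k$ of a feature coordinate can have nonzero mean. Therefore

$$\Phi(x_v)=A_v+\Xi_v,\qquad A_v=\sum_j\xi_{v,j}\,e_j\big(e_j^{\otimes(k-1)}\big)^\top,$$

where the $\Xi_v$ are conditionally independent and centered.

For fixed matrices $T_v$, the derivatives of $\sum_v\langle T_v,\Phi(x_v)\rangle$ of orders $1,\dots,k-1$ also have conditional mean zero. So (F3) gives, conditionally on the labels,

$$\Big\|\sum_v\langle T_v,\Xi_v\rangle\Big\|_{L^q}\le Cq^{k/2}\Big(\sum_v\|T_v\|_F^2\Big)^{1/2}. \tag{11}$$

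For fixed $d\times d^{k-1}$ matrices $Y_u$ and a unit vector $w$, applying (11) entrywise gives

$$\mathbb E\|Y_u\Xi_u^\top w\|^2\le C\|Y_u\|_F^2,\qquad\mathbb E\|\Xi_uY_u^\top w\|^2\le Cd\|Y_u^\top w\|^2,$$

and $\|\Xi_uY_u^\top\|_{L^q}\le Cq^{k/2}\sqrt d\,\|Y_u\|_F$. Since $\sum\|Y_u\|_F^2\le d\|\sum Y_uY_u^\top\|$, (F4) yields

$$\Big\|\sum_u\Xi_uY_u^\top\Big\|_{L^2}\le C\ell^{k/2+1}\sqrt d\,\Big(\Big\|\sum_uY_uY_u^\top\Big\|^{1/2}+\max_u\|Y_u\|_F\Big). \tag{12}$$

Because $k\ge2$, the vectors $e_j^{\otimes(k-1)}$ are orthonormal, so $\sum\tau_{uv}A_uA_v^\top=\Theta$. We bound the remaining terms in turn.

*Cross terms.* These are $\sum_u\Xi_uY_u^\top$ and its transpose, with $Y_u=\sum_v\tau_{uv}A_v$. Here

$$\Big\|\sum_uY_uY_u^\top\Big\|^{1/2}=\max_j\|\tau\xi_j\|,\qquad\|Y_u\|_F^2=\sum_j(\tau\xi_j)_u^2.$$

Apply Lemma C.2 to $\tau$ and to its rows, and use (5). The two terms in parentheses in (12) then have $L^2$ norms at most $C\sigma\sqrt{\ell\kappa\Gamma}$ and $C\sigma\kappa\sqrt{\ell d}$. This contribution is bounded by (10).

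*Quadratic term.* Let $\Xi'_v$ be conditionally independent copies of $\Xi_v$. The usual decoupling gives

$$\Big\|\sum\tau_{uv}\Xi_u\Xi_v^\top\Big\|_{L^2}\le4\Big\|\sum\tau_{uv}\Xi_u\Xi_v'^\top\Big\|_{L^2}.$$

Indeed, since $\tau$ has zero diagonal, the left sum is four times the average, over a uniform random set $U$, of its part with $u\in U$ and $v\notin U$. Replace $\Xi_v$ by $\Xi'_v$ in that part, and restore the other terms by Jensen's inequality.

Now use (12) with $Y_u=\sum_v\tau_{uv}\Xi'_v$. By (11) and (5), the $L^2$ norm of $\max_u\|Y_u\|_F$ is at most $C\ell^{k/2}\sqrt{d^k\kappa}$.

Next, $\|\sum Y_uY_u^\top\|^{1/2}$ is the norm of $[Y_1\cdots Y_n]=\sum_v\tau_{v\cdot}\otimes\Xi_v'$, where $\tau_{v\cdot}$ is row $v$ of $\tau$. By (11), $\|\mathbb E\Xi'_v\Xi_v'^\top\|\le Cd^{k-1}$ and $\|\mathbb E\Xi_v'^\top\Xi'_v\|\le Cd$. The two variances in (F4) are thus at most $Cd^{k-1}\Gamma$ and $Cd\kappa^2$. The largest summand has $L^2$ norm at most $C\ell^{k/2}\sqrt{d^k\kappa}$. Hence

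$$\big\|[Y_1\cdots Y_n]\big\|_{L^2}\le C\ell^{k/2+1}\big(\sqrt{d^{k-1}\Gamma}+\sqrt d\,\kappa+\sqrt{d^k\kappa}\big).$$

Substituting in (12) gives the first three terms of (10).

*Sampling of the views.* We have $\|\hat\tau_{uv}-\tau_{uv}\|_{L^2}\le J^{-1/2}$, and conditionally on the labels $\mathbb E\|\Phi(x_v)\|_F^2\le Cd^k$. The views are independent of the data, so $\|\hat\Sigma-\Sigma\|_{L^2}\le Cn^2d^kJ^{-1/2}=Cd^{k/2}$. This is absorbed in (10). ∎

### C.3 Convergence

**Lemma C.4.** *Gradient flow on (1) converges. If $A=\hat\Sigma-\lambda I$ has at most $m$ positive eigenvalues, counted with multiplicity, then almost surely the limiting neurons span its positive eigenspace.*

*Proof.* The objective is a coercive polynomial. The flow is therefore bounded, and it converges to a critical point by Łojasiewicz's theorem. With $Z=WW^\top$,

$$\dot W=2(A-Z)W,\qquad\dot Z=2(AZ+ZA)-4Z^2.$$

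At the limit, $A$ and $Z$ agree on the range of $W$. That range is thus an invariant subspace of the positive eigenspace of $A$. If it is a proper subspace, then $\operatorname{tr}Z_\infty<\operatorname{tr}A_+$, where $A_+$ is the positive part of $A$.

Let the columns of $U$ be an orthonormal eigenbasis of the positive eigenspace, and put $Y=U^\top ZU$. Almost surely $Y$ is invertible at time zero. Since $Z^{1/2}UY^{-1}U^\top Z^{1/2}$ is an orthogonal projection,

$$\frac{d}{dt}\log\det Y=4\operatorname{tr}A_+-4\operatorname{tr}(ZUY^{-1}U^\top Z)\ge4\operatorname{tr}A_+-4\operatorname{tr}Z.$$

So $Y$ stays invertible. If $\operatorname{tr}Z_\infty<\operatorname{tr}A_+$, then $\det Y\to\infty$, which contradicts boundedness. ∎

### C.4 Proof of Theorem 3.1

Put $s=\sigma^4\Gamma/d^k$. Using $k\ge2$, $d\le\sqrt\Gamma$ and $\kappa\le2\sqrt\Gamma$, the first three terms in parentheses in (10) are at most $C\sqrt{d^k\Gamma}=C\sigma^2\Gamma s^{-1/2}$. The last is at most $C\sigma^2\Gamma s^{-1/4}$. By (2), the bound (10) is at most $\delta^2\sigma^2\Gamma/8$. So with probability at least $1-\delta$,

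$$\|\hat\Sigma-\Theta\|\le\delta\sigma^2\Gamma/8. \tag{13}$$

Assume (13). Since $\Theta$ has rank at most $r$, at most $r$ eigenvalues of $\hat\Sigma$ exceed $\lambda=\sigma^2\Gamma/4$. By Lemma C.4, $\Pi$ is the spectral projection of $\hat\Sigma$ for $(\lambda,\infty)$.

If $w$ is a unit vector with $\Theta w=\theta w$, then $\|(\hat\Sigma-\theta I)w\|\le\delta\sigma^2\Gamma/8$. Expanding $w$ in eigenvectors of $\hat\Sigma$ gives

$$\theta\ge\sigma^2\Gamma/2\ \Rightarrow\ \|w-\Pi w\|\le\delta,\qquad\quad\theta\le\sigma^2\Gamma/8\ \Rightarrow\ \|\Pi w\|\le\delta.$$

Part (a) follows from Lemma C.1 and Cantelli's inequality. Part (b) follows from Lemma C.1 and Markov's inequality for $\theta_j^2$. Part (c) is the case $\theta=0$.

Finally take $\hat P=\Sigma$, which has degree $2k$. Given $M$ and the labels, its mean is $\Theta$, so the numerator of $\mathrm{Sel}_1(\Sigma)$ is $\sigma^2\Gamma$. The squared denominator is at most

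$$\frac2d\sum_j\mathbb E\theta_j^2+2\|\Sigma-\Theta\|_{L^2}^2\le C\sigma^4\Gamma^2.$$

Hence $\mathrm{Sel}_1(\Sigma)\ge c$. ∎

When $k=r=1$, there are no cross-feature products and Lemmas C.1–C.4 hold unchanged. The bound (10) is then at most $C\ell^3\kappa\,\sigma^2\Gamma s^{-1/2}$, which proves the claim in Remark 1.

## D PROOF OF THEOREM 3.2

**Step 1: reduction to one feature.** Condition on the other columns of $M$ and on all their codes. Then $w=M_j$ is uniform on the unit sphere of their orthogonal complement, which has dimension $d'=d-r+1\ge d/2$. The entries of $\hat P$ are polynomials of degree at most $D$ in the projections $x'_v$ onto this complement. Expectations are conditional until the end of Step 4.

Let $\mathbb E_0$ denote expectation for independent standard Gaussian $x'_v$, and let $\|\cdot\|_0$ be its $L^2$ norm. For a multi-index $\nu\in\mathbb N^{\mathcal V}$, define

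$$c_\nu=\mathbb E\prod_va_{\nu_v}(y_{v,j}),\qquad L_{w,q}=\sum_{|\nu|=q}c_\nu\prod_vh_{\nu_v}(\langle w,x'_v\rangle),\qquad F_q=\sum_{|\nu|=q}c_\nu^2.$$

For every polynomial $f$,

$$\mathbb E[f\mid w]=\sum_{q\le\deg f}\mathbb E_0[fL_{w,q}],\qquad\mathbb E_0[L_{w,q}L_{w',q'}]=\mathbf 1_{q=q'}\langle w,w'\rangle^qF_q. \tag{14}$$

The first identity is checked on Hermite polynomials in an orthonormal basis containing $w$. The second is Hermite orthogonality.

**Step 2: bounding $F_q$.** Write $a_i=\bar a_i+\tilde a_i$, and expand $c_\nu$ according to the set $S\subseteq\operatorname{supp}\nu$ of nodes that take the factor $\tilde a$. Given the clusters, the product over $S$ has mean zero if some cluster contains exactly one node of $S$. So

$$|c_\nu|\le\sum_{S\subseteq\operatorname{supp}\nu}p(S)\prod_{v\in S}\sigma B^{\nu_v}\mathbf 1_{\nu_v\ge k}\prod_{v\in\operatorname{supp}\nu\setminus S}B^{\nu_v}\mathbf 1_{\nu_v\ge k_0},$$

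where $p$ refers to $\rho_j$. Square using Cauchy–Schwarz, which costs a factor $2^{|\operatorname{supp}\nu|}$, and sum over $\nu$. For $0<x\le1/2$ this gives

$$\sum_qF_q(x/B^2)^q\le\exp(4nx^{k_0})\sum_S(4\sigma^2x^k)^{|S|}p(S)^2. \tag{15}$$

Take $x=10^{-3}\Lambda^{-1/2}$. Then $nx^{k_0}\le10^{-6}$ and $\sigma^2x^k\sqrt{\Gamma_j}\le10^{-3}$. By (4), the right side of (15) is at most $2$. Since $F_0=1$,

$$F_q\le(C\Lambda)^{q/2}\qquad(q\ge1). \tag{16}$$

**Step 3: comparing norms.** For independent uniform $w,w'$, the moment $\mathbb E\langle w,w'\rangle^q$ vanishes for odd $q$ and is at most $(2q/d)^{q/2}$ for even $q$. By (14) and (16), $L_q=\mathbb E_wL_{w,q}$ vanishes for odd $q$, and $\|L_q\|_0^2\le(C\Lambda q/d)^{q/2}$ for even $q\geq2$.

Let $f$ have degree at most $D$. Apply Hölder's inequality with exponents $2D+1$ and $1+1/(2D)$, followed by (F5):

$$|\mathbb E_0[f^2L_q]|\le(2D)^{q/2}\|L_q\|_0\,(1+1/D)^D\|f\|_0^2.$$

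Summing over even $q$ with $2\le q\le2D$ gives

$$|\mathbb Ef^2-\|f\|_0^2|\le e\,\|f\|_0^2\sum_{i\ge1}(C\varepsilon)^i\le\tfrac12\|f\|_0^2$$

when $\varepsilon\le c$. Applying this to each entry of $\hat P$,

$$\mathbb E_0\|\hat P\|_F^2\le2\,\mathbb E\|\hat P\|_F^2. \tag{17}$$

**Step 4: selectivity.** Let $I'$ be the projection onto the $d'$-dimensional complement. Put $\Delta_w=ww^\top-I'/d'$ and $N_q=\mathbb E_w[\Delta_wL_{w,q}]$. By (14),

$$\mathbb E_0\|N_q\|_F^2=F_q\,\mathbb E\big[(\langle w,w'\rangle^2-1/d')\langle w,w'\rangle^q\big].$$

This vanishes for $q=0$ and for odd $q$. For even $q\ge2$ it is at most $d^{-1}(C\Lambda q/d)^{q/2}$. The sum over $q\le D$ is therefore at most $C\varepsilon^2/d$. The $N_q$ are orthogonal, so Cauchy–Schwarz and (17) give

$$|\mathbb E\langle\hat P,\Delta_w\rangle|=\Big|\mathbb E_0\Big\langle\hat P,\sum_{q\le D}N_q\Big\rangle\Big|\le C\varepsilon\big(\mathbb E\|\hat P\|_F^2/d\big)^{1/2}.$$

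Since $I'=P_\perp+M_jM_j^\top$,

$$\Delta_w=\frac{d-r}{d-r+1}\Big(M_jM_j^\top-\frac{P_\perp}{d-r}\Big).$$

Averaging over the conditioning and using Jensen's inequality proves $\mathrm{Sel}_j(\hat P)\le C\varepsilon$.

**Step 5: methods that ignore the graph.** Let $r=1$ and let $\hat P$ be permutation invariant. Relabeling the nodes uniformly at random does not change its selectivity. Steps 1–4 used percolation only to bound the sum over $S$ in (15), so it suffices to bound that sum for the relabeled clusters.

Let the components of $\mathcal G$ have sizes $b_i\le b$. Let $G_q$ count the $q$-element sets that meet no component in exactly one node. Using $e^t-t\le e^{t^2}$, for $s>0$,

$$\sum_qG_qs^q\le\prod_i(e^{sb_i}-sb_i)\le e^{s^2nb}.$$

Choosing $s^2=q/(2nb)$ gives $G_q\le(2enb/q)^{q/2}$ for $q\ge1$. After relabeling, $p(S)\le G_q/\binom nq$ whenever $|S|=q$. Since $\binom nq\ge(n/q)^q$,

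$$\sum_{|S|=q}p(S)^2\le(2eb)^q.$$

With $b^2$ in place of $\Gamma_1$ in $\Lambda$, we have $\sigma^2x^kb\le10^{-3}$. The right side of (15) is again at most $2$, and the rest of the proof is unchanged. ∎
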